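# TWO CONSTANT FORECASTS SUFFICE: AN ELEMENTARY PROOF OF SHARP REGRET TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster that serves several decision makers may serve them poorly when it is fitted by one score in a misspecified class. Anonymous (2026) showed that the best worst-case risk ratio of a proper score equals a pointwise distortion. For tasks built from independent shared components, they showed that this distortion is the value of a covering linear program. Their lower bound decomposes the distributional Hessian of a convex entropy. We prove the same results in full without examining the entropy. A score ranks constant forecasts through the marginal outcome law alone. We hold that law fixed and split it into contexts on which the forecast preferred by the score is worse by a factor approaching the covering value. The argument does not use propriety, so it also shows that improper scores cannot do better.

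## 1 INTRODUCTION

When no available predictor is correct, the training score decides which errors are made, and different users of the forecast care about different errors. Anonymous (2026) measure the damage to $m$ users by the target

$$T_\varepsilon(p,q)=\varepsilon D_{F_0}(p,q)+\max_{1\le j\le m}\lambda_jR_j(p,q). \tag{1}$$

Here $R_j(p,q)$ is the regret of user $j$ for acting on the report $q$ under the truth $p$, and $D_{F_0}$ is a smooth baseline divergence. They ask how much the target risk of a score minimizer can exceed the least target risk in its class, when the score is chosen as well as possible in advance.

Their answer has two parts. First, the optimal ratio equals the least $\kappa$ for which a proper-score divergence lies between $T_\varepsilon$ and $\kappa T_\varepsilon$ (their Theorem 2.2). Second, for tasks made of $L$ independent shared components, this $\kappa$ solves a covering problem (their Theorem 3.5). In particular, it equals $m$ for $m$ orthogonal tasks (their Theorem 3.3). We prove all three statements under the original hypotheses.

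The difficult step is the lower bound in the covering formula, which must hold for every proper score. The original proof turns domination of divergences into convexity of differences of entropies, and then into inequalities between matrix-valued Hessian measures. It adds these inequalities over mutually singular facets, converts the sum back into a convexity statement, and applies a subgradient sum rule.

We replace those steps with one population. Take two constant forecasts placed symmetrically about the point $p_0$ where the decision boundaries meet. Any score weakly prefers one of them under the outcome law $p_0$. Split $p_0$ into $L+1$ equally likely contexts. In each of the first $L$, the preferred forecast gets a single component wrong. In the last, the other forecast gets all components wrong at once. The maximum in (1) charges the $L$ separate errors each to its most affected user, but charges the simultaneous errors to only one user. The ratio of these charges is the covering value (Table 1).

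## 2 RISK RATIOS AND DISTORTION

We use the setting of Anonymous (2026). Let $\mathcal P\subseteq\Delta_K$ be compact and convex, with more than one point. (On a single point all factors equal one by convention.) A *score* is a function $S:\mathcal P\times[K]\to\mathbb R$. Write

$$S(q,p)=\sum_{y}p(y)\,S(q,y),\qquad D_S(p,q)=S(q,p)-S(p,p).$$

The score is *proper* if $D_S\ge0$, and *strictly proper* if $D_S(p,q)>0$ whenever $p\ne q$.

A finite convex entropy $F$ with selected subgradients $f(q)$ gives the proper score $-F(q)-\langle f(q),e_y-q\rangle$. Its divergence is

$$D_{F,f}(p,q)=F(p)-F(q)-\langle f(q),p-q\rangle,$$

which is linear in $(F,f)$. Every proper score has this form: take $F(p)=-S(p,p)$ and $f(q)=-S(q,\cdot)$. Our proper scores are therefore exactly the selected convex scores of the source paper.

In (1), $\varepsilon$ and the weights $\lambda_j$ are positive. Each task has finitely many actions and a declared Bayes action for every report. The regret $R_j(p,q)$ is the expected loss under $p$ of the action declared for $q$, minus the least expected loss under $p$. The entropy $F_0$ is strictly convex and $C^1$ on a relative neighborhood of $\mathcal P$. We abbreviate

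$$B=\varepsilon D_{F_0,\nabla F_0}.$$

Both $B$ and $T_\varepsilon$ vanish on the diagonal and are positive elsewhere.

A *population* is a finitely supported random context $X$ with truths $p_X\in\mathcal P$. A *predictor* $h$ assigns a report $q_h(X)\in\mathcal P$ to each context. For a function $D$ on $\mathcal P^2$, put

$$\mathcal R_D(h)=\mathbb E\,D(p_X,q_h(X)).$$

The expected score of $h$ differs from $\mathcal R_{D_S}(h)$ by a constant independent of $h$.

**Definition 2.1 (Risk factor and distortion).** Let $\Gamma(D,T)$ be the supremum of

$$\frac{\mathcal R_T(h_D)}{\min_{h\in\mathcal H}\mathcal R_T(h)}$$

over populations, finite predictor classes $\mathcal H$ with positive denominator, and minimizers $h_D$ of $\mathcal R_D$ in $\mathcal H$. The *proper-majorant distortion* is

$$\kappa^\star_\varepsilon=\inf\{\kappa\ge1:\ T_\varepsilon\le D_S\le\kappa T_\varepsilon\text{ for some proper }S\}.$$

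**Theorem 2.2 (Operational equivalence; Anonymous, 2026, Theorem 2.2).** *Let $D,T:\mathcal P^2\to[0,\infty)$ vanish on the diagonal and have the same zeros, with $T\not\equiv0$. Let $a$ and $b$ be the infimum and supremum of $D/T$ on $\{T>0\}$. Then $\Gamma(D,T)=b/a$, read as $\infty$ if $a=0$ or $b=\infty$. Requiring $h_D$ to be the unique minimizer does not change this value. Consequently,*

$$\kappa_\varepsilon^\star=\inf_{S\text{ strictly proper}}\Gamma(D_S,T_\varepsilon). \tag{2}$$

The proof keeps the two-context design of the source paper. We prescribe the ratio of target risks, where the original first ties the score risks. This removes the perturbation step and the separate cases $a=b$, $a=0$ and $b=\infty$.

*Proof.* If $b/a$ is finite, every $h\in\mathcal H$ satisfies

$$a\mathcal R_T(h_D)\le\mathcal R_D(h_D)\le\mathcal R_D(h)\le b\mathcal R_T(h).$$

Hence $\Gamma\le b/a$.

Given $0<\gamma<b/a$, choose pairs $(p_i,q_i)$, $i=1,2$, whose values $D_i,T_i>0$ satisfy $\gamma D_1/T_1<D_2/T_2$. Take two contexts with truths $p_1,p_2$ and masses proportional to $\gamma/T_1$ and $1/T_2$. Let $h_i$ report $q_i$ in context $i$ and the truth in the other context. Up to a common factor, the $T$-risks of $h_1,h_2$ are $\gamma$ and $1$, and their $D$-risks are $\gamma D_1/T_1$ and $D_2/T_2$. So $h_1$ is the unique $D$-minimizer, and $\Gamma\ge\gamma$.

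For (2), a score with $T_\varepsilon\le D_S\le\kappa T_\varepsilon$ is strictly proper and has $b/a\le\kappa$. Conversely, if $S$ is strictly proper and $b/a<\infty$, then $T_\varepsilon\le D_{S/a}\le(b/a)T_\varepsilon$. ∎

## 3 THE SHARP COVERING BOUND

Now let $\mathcal P=\Delta_K$ and fix $p_0$ in its relative interior. Call a vector *tangent* if its coordinates sum to zero. Fix linearly independent tangent vectors $v_1,\dots,v_L$, where $1\le L\le K-1$. Fix also a matrix $A=(a_{j\ell})\in\mathbb R_+^{m\times L}$ whose column maxima $c_\ell=\max_ja_{j\ell}$ are positive. Define

$$x_\ell(p)=\langle v_\ell,p-p_0\rangle,\qquad H_\ell=|x_\ell|,\qquad G_j=\sum_\ell a_{j\ell}H_\ell .$$

Task $j$ chooses signs $s\in\{-1,1\}^L$ and loses $-\sum_\ell a_{j\ell}s_\ell x_\ell(e_y)$ on outcome $y$. Its least expected loss is $-G_j$, and its weight $\lambda_j$ is included in $A$. Given the report $q$, every task plays $s_\ell=\sigma_\ell(q)$, the sign of $x_\ell(q)$, with a common declared sign when $x_\ell(q)=0$.

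The regret on component $\ell$ is

$$d_\ell(p,q)=|x_\ell(p)|-\sigma_\ell(q)x_\ell(p)=
\begin{cases}2|x_\ell(p)|&\text{if }\sigma_\ell(q)x_\ell(p)<0,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

This is also the divergence of $H_\ell$ with the selection $\sigma_\ell(q)v_\ell$, which we use in all sums of components. With $d=(d_1,\dots,d_L)$, the target becomes

$$T_\varepsilon=B+N(d),\qquad\text{where } N(z)=\max_j\,(Az)_j .$$

**Theorem 3.1 (Covering formula; Anonymous, 2026, Theorem 3.5).** *For every $\varepsilon>0$, the distortion $\kappa_\varepsilon^\star$ equals*

$$C:=\max_{r\ge0,\ Ar\le\mathbf 1}c^\top r=\min_{u\ge0,\ A^\top u\ge c}\mathbf 1^\top u. \tag{4}$$

*It is attained by the entropy $\varepsilon F_0+\sum_\ell c_\ell H_\ell$, and by $\varepsilon F_0+\sum_ju_jG_j$ for every minimizer $u$ in (4).*

The equality of the two programs in (4) is linear programming duality: if the first is feasible and bounded, both optima are attained and they agree (Schrijver, 1986, Section 7.4). Here $r=0$ is feasible, and every feasible $r$ has $r_\ell\le1/c_\ell$.

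*Proof of the upper bound.* This half follows the source paper. Let $u$ be a minimizer in (4). For every $z\ge0$,

$$N(z)\le c^\top z\le u^\top Az\le C\,N(z),$$

by $a_{j\ell}\le c_\ell$, $A^\top u\ge c$ and $\mathbf 1^\top u=C$, respectively. Taking $z=\mathbf 1$ shows that $C\ge1$. Taking $z=d(p,q)$ and adding $B\ge0$ gives

$$T_\varepsilon\le B+c^\top d\le B+u^\top Ad\le C\,T_\varepsilon.$$

The two middle terms are the divergences of the two stated entropies. ∎

The lower bound comes from the population described in the introduction. We identify a report with the predictor that always issues it.

**Lemma 3.2 (Two constant forecasts).** *Let $S$ be any score, proper or not, and let $0<\gamma<C$. There are a uniform population on $L+1$ contexts and constant forecasts $q_-,q_+$ such that*

$$\mathcal R_{D_S}(q_-)\le\mathcal R_{D_S}(q_+)\qquad\text{and}\qquad\mathcal R_{T_\varepsilon}(q_-)>\gamma\,\mathcal R_{T_\varepsilon}(q_+)>0 .$$

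*Proof.* Let $r$ be a maximizer in (4). By independence, there are tangent vectors $w_1,\dots,w_L$ with $\langle v_\ell,w_\ell\rangle=r_\ell/2$ and $\langle v_k,w_\ell\rangle=0$ for $k\ne\ell$. For small $t\neq0$ of either sign, the points

$$q_\pm=p_0\pm t\sum_{\ell}w_\ell,\qquad p_\ell=p_0+tw_\ell\quad(1\le\ell\le L),\qquad p_{L+1}=q_- \tag{5}$$

lie in the simplex. Let $p_1,\dots,p_{L+1}$ be the truths of equally likely contexts.

The truths average to $p_0$, so the expected score of $q_\pm$ is $S(q_\pm,p_0)$. Changing the sign of $t$ exchanges $q_-$ and $q_+$. For each value of $|t|$ we may therefore choose the sign so that $S(q_-,p_0)\le S(q_+,p_0)$. This gives the first inequality.

We have $x_\ell(q_\pm)=\pm tr_\ell/2$ and $x_\ell(p_\ell)=tr_\ell/2$, while $x_k(p_\ell)=0$ for $k\neq\ell$. Substitution in (3) gives Table 1. A component that vanishes at the truth has no regret under either sign, so ties and zero entries of $r$ need no separate treatment.

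**Table 1:** The task term $N(d(p,q))$ on the population (5).

| Truth | Report $q_-$ | Report $q_+$ |
|---|---|---|
| $p_\ell$, $1\le\ell\le L$ | $\lvert t\rvert\,c_\ell r_\ell$ | $0$ |
| $p_{L+1}$ | $0$ | $\lvert t\rvert\,N(r)$ |

For any two of the points in (5), the mean value theorem gives $B(p,q)=\varepsilon\langle\nabla F_0(\xi)-\nabla F_0(q),p-q\rangle$ with $\xi$ between them. This is $o(|t|)$, because the points are within $O(|t|)$ of $p_0$ and $\nabla F_0$ is continuous. Since $c^\top r=C$ and $0<N(r)\le1$, summing the columns gives

$$(L+1)\,\mathcal R_{T_\varepsilon}(q_-)\ge C|t|,\qquad 0<(L+1)\,\mathcal R_{T_\varepsilon}(q_+)\le|t|+o(|t|).$$

The remaining inequalities follow for small $|t|$. ∎

*Proof of the lower bound in Theorem 3.1.* Suppose $T_\varepsilon\le D_S\le\kappa T_\varepsilon$ with $1\le\kappa<C$. Lemma 3.2 with $\gamma=\kappa$ gives the contradiction

$$\mathcal R_{T_\varepsilon}(q_-)\le\mathcal R_{D_S}(q_-)\le\mathcal R_{D_S}(q_+)\le\kappa\,\mathcal R_{T_\varepsilon}(q_+)<\mathcal R_{T_\varepsilon}(q_-).\qquad ∎$$

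## 4 ORTHOGONAL TASKS AND IMPROPER SCORES

**Corollary 4.1 (Orthogonal tasks; Anonymous, 2026, Theorem 3.3).** *Let $v_1,\dots,v_m$ be orthonormal tangent vectors. The unit-weight two-action tasks $G_j(p)=|\langle v_j,p-p_0\rangle|$ have $\kappa_\varepsilon^\star=m$ for every $\varepsilon>0$.*

*Proof.* Apply Theorem 3.1 with $A=I_m$, for which $r=\mathbf 1$ is optimal. Each component belongs to one task, so the requirement of common tie signs is vacuous. ∎

Appendix A recovers the off-tie refinement of this statement from the same table. Lemma 3.2 also strengthens the covering formula by enlarging the set of scores and weakening the adversary.

**Corollary 4.2 (Improper scores do not help).** *In the setting of Theorem 3.1, the minimum of $\Gamma(D_S,T_\varepsilon)$ over all scores $S$, proper or not, is $C$. This remains true if $\Gamma$ is restricted to uniform populations on $L+1$ contexts and classes of two constant forecasts.*

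*Proof.* By Lemma 3.2, every score has restricted factor at least $C$. By Theorem 2.2, the attaining scores of Theorem 3.1 have unrestricted factor at most $C$. ∎

## 5 RELATED WORK

The problem and the statements of Theorems 2.2 and 3.1 are due to Anonymous (2026), whose proof is the only earlier one we know. From that paper we take the two-context design, the attaining scores and their upper bound, the symmetric crossing $q_\pm$, and the observation that the baseline is negligible on a short crossing. What we add is the splitting of $p_0$ in (5) and the choice of orientation. Together these replace the curvature argument.

The correspondence between proper scores and convex entropies is classical (Savage, 1971; Gneiting & Raftery, 2007). So is the fact that a Bregman risk compares constant predictions through the mean alone. Harremoës (2015) uses this identity for proper scores, and closely related properties characterize Bregman divergences (Banerjee et al., 2005; Chodrow, 2025).

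Linearity of expected loss in the outcome law is a standard source of impossibility results. It forces elicitable properties to have convex level sets (Osband, 1985; Lambert et al., 2008), and it enters lower bounds on the dimension of convex surrogates (Ramaswamy & Agarwal, 2016). Lemma 3.2 is a quantitative use of the same principle. Frongillo & Waggoner (2021) exploit the contrast between discrete and smooth regret near a decision boundary in their surrogate lower bounds.

Elliott et al. (2016) and Patton (2020) show that, under misspecification, the choice of score changes which forecast is preferred.

## 6 CONCLUSION AND LIMITATIONS

The lower bound in the covering formula follows from one population, two constant forecasts and a choice of sign. It uses no property of the score beyond linearity of expectation.

The original measure argument yields additional structure: every dominating entropy differs from $\varepsilon F_0+\sum_\ell c_\ell H_\ell$ by a convex function near $p_0$. The theorem does not need this fact, and we do not reprove it. We also do not treat the separate binary, quadratic and smoothing results of the source paper. Independence enters only in the choice of the $w_\ell$, and we make no claim about general facet arrangements.

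## AI USE STATEMENT

An AI system developed the proofs and wrote this note. The proofs have not been machine-checked.

## A OFF-TIE SHARPNESS

Nothing above depends on this appendix. It shows that our construction also identifies pairs at which the distortion is approached.

**Corollary A.1 (Anonymous, 2026, Corollary 3.4).** *In the setting of Corollary 4.1, put $v=\sum_jv_j$. If $T_\varepsilon\le D_S\le\kappa T_\varepsilon$ for some finite $\kappa$, then*

$$\liminf_{s\downarrow0}\frac{D_S(p_0+sv,\,p_0-sv)}{T_\varepsilon(p_0+sv,\,p_0-sv)}\ge m,$$

*and neither endpoint lies on a decision boundary.*

*Proof.* In (5), take $r=\mathbf 1$, $w_\ell=v_\ell/2$ and $t=-2s$. Then $q_-=p_0+sv$ and $q_+=p_0-sv$. Each $x_\ell$ equals $\pm s$ at these points, so neither is a tie.

The function

$$\varphi(p)=D_S(p,q_-)-D_S(p,q_+)=S(q_-,p)-S(q_+,p)$$

is linear in $p$. Hence $\sum_{i=1}^{m+1}\varphi(p_i)=(m+1)\varphi(p_0)$. Since $\varphi(p_{m+1})=-D_S(q_-,q_+)$, this reads

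$$D_S(q_-,q_+)=\sum_{\ell=1}^m\varphi(p_\ell)-(m+1)\varphi(p_0).$$

The pairs $(p_\ell,q_+)$ with $1\le\ell\le m$ and the pairs $(p_0,q_\pm)$ carry no task regret. On them, $0\le D_S\le\kappa B=o(s)$. By Table 1,

$$D_S(q_-,q_+)=\sum_{\ell=1}^mD_S(p_\ell,q_-)+o(s)\ge2ms+o(s),\qquad T_\varepsilon(q_-,q_+)=2s+o(s).$$

Dividing proves the claim. ∎
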